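# ESTIMABILITY OF LINEAR CONCENTRATION MODELS: SHARP SAMPLE SIZE BOUNDS FROM THE HEREDITARY FORBES–LAURITZEN COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forbes and Lauritzen conjectured that counting parameters decides how many observations the score matching estimator of a coloured Gaussian graphical model needs. The count is known to fail, even when it is imposed on every induced subgraph. We determine what a hereditary count does guarantee. For a centred linear concentration model $L$ on $p$ variables, let $\rho$ be the largest value of $\dim L_U/\dim U$, where $L_U$ consists of the matrices of $L$ with range in the subspace $U$.

We prove that the maximum likelihood estimator exists almost surely from $\lceil 2\rho\rceil$ observations, and that for every positive rational $\rho$ some coloured graph needs that many. The score matching estimator needs at least $\rho$ and at most $\rho\,(1+\lceil\log p/\log(1+\rho)\rceil)$ observations. The upper bound comes from a Kruskal–Katona inequality for spaces of matrices. Among models with $\rho\le m$ on at most $p\ge 2m$ variables, $m$ a positive integer, the worst case for score matching has order $m\log p/\log(m+1)$. It is $(\lceil\alpha\rceil+o(1))m$ when $p=\lfloor m^\alpha\rfloor$, $m\to\infty$ and $\alpha>1$ is a fixed non-integer.

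For coloured graphs the bounds become combinatorial. If the Forbes–Lauritzen count holds at $n$ on all induced subgraphs and no vertex meets more than $\Delta$ edges of one colour, then $2\Delta n$ observations suffice for maximum likelihood. This is best possible for all $n,\Delta\ge1$.

## 1. Introduction

**Linear concentration models and their two thresholds.** A nonzero linear space $L\subseteq\mathrm{Sym}_p(\mathbb R)$ defines the family of centred Gaussian laws whose concentration matrix lies in $L$. Whenever likelihood is discussed we assume that $L$ contains a positive definite matrix. A sample of size $n$ is a matrix $X\in\mathbb R^{p\times n}$.

The *maximum likelihood threshold* $\operatorname{mlt}(L)$ is the least $n$ for which the maximum likelihood estimator (MLE) exists at almost every $X$. The *score matching threshold* $\operatorname{smt}(L)$ is defined in the same way for the score matching estimator (SME) of Forbes and Lauritzen [9]. It coincides with the generic completion rank [11, 14], and $L$ is called *$n$-estimable* when $n\ge\operatorname{smt}(L)$. For $n\le p$, an $n$-estimable model satisfies
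$$\dim L\le\beta(p,n):=np-\binom n2. \tag{1}$$

**Coloured graphs.** In the RCON models of Højsgaard and Lauritzen [13], the vertices and the edges of a graph on $[p]=\{1,\dots,p\}$ are separately partitioned into colour classes. The model of the coloured graph $\mathcal G$ is spanned by the symmetric 0/1 indicator matrices $e^u$ of its classes $u$.

Write $V(u)$ for the set of vertices that $u$ touches, and $d(S)$ for the number of classes with $V(u)\subseteq S$. The *monochromatic degree* $\Delta\ge1$ is the largest row sum of any $e^u$. Thus $\Delta=1$ means that every edge class is a matching, with no restriction on the vertex classes. We then call $\mathcal G$ *properly edge-coloured*.

Following [17], $\mathcal G$ is *hereditarily admissible at $n$* if $d(S)\le\beta(|S|,n)$ whenever $|S|>n$.

**What is known.** Forbes and Lauritzen conjectured that (1) is sufficient for coloured graphs. Gross and Sullivant [11] gave uncoloured counterexamples. The paper [17], which is our starting point, finds the smallest coloured ones. It also shows that hereditary admissibility at $n=1$ does not imply 1-estimability. These examples leave open how far from the truth a hereditary count can be.

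Without colours it cannot be far. Deleting vertices of small degree bounds both thresholds by the degeneracy plus one ([11]; see also [2]), so the count on induced subgraphs determines $\operatorname{smt}$ within a factor of two. That argument does not capture the savings from colours, because a single parameter may occupy many rows of the matrix.

At the other extreme, Bernstein, Gortler and Theran [4] show that (1) gives both thresholds for generic $L$. For coloured graphs, Uhler [21] computes small cases, and Homs, Kuznetsova and Stolz [14] give geometric characterisations and algorithms. Makam, Reichenbach and Seigal [19] bound thresholds for a directed analogue. Bernstein's survey [3] asks for bounds on the maximum likelihood threshold of an RCON model in terms of its graph and partitions.

**Results.** Both thresholds are invariant under linear changes of variables, so we count on subspaces as well as on subsets. For a subspace $U\subseteq\mathbb R^p$ put
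$$L_U=\{K\in L:\operatorname{im}K\subseteq U\},\qquad \rho(L)=\max_{U\ne0}\frac{\dim L_U}{\dim U}.$$
We call $\rho(L)$ the *density* of $L$. Its combinatorial counterpart is
$$\rho_0(\mathcal G)=\max_{S\neq\emptyset}\frac{d(S)}{|S|}.$$

- **Theorem 3.1.** Every linear concentration model containing a positive definite matrix satisfies
$$\operatorname{mlt}(L)\le\lceil2\rho(L)\rceil.$$
There is no dependence on the number of variables.

- **Theorem 4.5.** Every $L$ of density $\rho$ satisfies
$$\rho\le\operatorname{smt}(L)\le\rho\left(1+\left\lceil\frac{\log p}{\log(1+\rho)}\right\rceil\right).$$
The source of the upper bound is Theorem 4.2, an exact Kruskal–Katona inequality for spaces of linear maps.

- **Theorem 5.1.** The model of a coloured graph satisfies $\rho_0\le\rho\le\Delta\rho_0$. Hence $\operatorname{mlt}\le\lceil2\Delta\rho_0\rceil$ for every RCON model, a bound of the kind requested in [3].

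- **Theorem 6.1.** The bound $\lceil2\rho\rceil$ is attained at every positive rational $\rho$. Among coloured graphs that are hereditarily admissible at $n$ and have monochromatic degree at most $\Delta$, the largest maximum likelihood threshold is exactly $2\Delta n$.

- **Theorem 6.3.** For integers $m\ge1$ and $p\ge2m$, the largest score matching threshold at density at most $m$ on at most $p$ variables has order $m\log p/\log(m+1)$. For $p=\lfloor m^\alpha\rfloor$, with $\alpha>1$ a fixed non-integer, it is asymptotic to $\lceil\alpha\rceil m$. Properly edge-coloured graphs attain both rates.

The two estimators therefore behave differently. Suppose that the count for $n=1$ holds on every subspace. Then two observations always suffice for the MLE, while the SME may need a number of order $\log p$.

**Organisation.** Section 2 collects the existence criteria and two elementary facts. Sections 3 and 4 treat the MLE and the SME, independently of each other. Section 5 passes from subspaces to induced subgraphs, and Section 6 constructs the extremal coloured graphs. Section 7 lists the outside results used, and Section 8 poses some questions.

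## 2. Preliminaries

We use the following known criteria.

**Lemma 2.1** ([9]; [4, Theorem 2.1])**.** *Let $X\in\mathbb R^{p\times n}$.*

1. *The SME exists at $X$ if and only if no nonzero $K\in L$ satisfies $KX=0$. If this holds at one $X$, it holds at almost every $X$.*
2. *If $L$ contains a positive definite matrix, the MLE exists at $X$ if and only if no nonzero positive semidefinite $K\in L$ satisfies $KX=0$.*

In particular $\operatorname{mlt}(L)\le\operatorname{smt}(L)$, and adding observations preserves the existence of either estimator. No nonzero $L$ is 0-estimable.

**Lemma 2.2.** $\operatorname{smt}(L)\ge\rho(L)$.

*Proof.* If the SME exists at $X\in\mathbb R^{p\times n}$, then $K\mapsto KX$ embeds $L_U$ in $U^n$ for every $U$. □

This already accounts for the coloured $K_4$ of [17], whose obstruction is invisible on induced subgraphs. The plane $U$ spanned by $(1,0,0,0)$ and $(0,1,1,1)$, which appears in [17, Remark 3.4], has $\dim L_U=3$. Thus $\rho\ge3/2$, although $\rho_0=1$.

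Write $\mathcal G^{(r)}$ for $r$ disjoint copies of $\mathcal G$, with the same colours used in every copy.

**Lemma 2.3.** *The graph $\mathcal G^{(r)}$ has the same monochromatic degree as $\mathcal G$, and $\rho_0(\mathcal G^{(r)})=\rho_0(\mathcal G)/r$. It is $n$-estimable if and only if $\mathcal G$ is $rn$-estimable.*

*Proof.* Row sums are unchanged. A class of $\mathcal G^{(r)}$ lies inside $S$ exactly when $S$ contains all $r$ copies of each vertex that it touches, which gives the formula for $\rho_0$. The model consists of the block diagonal matrices $\operatorname{diag}(K,\dots,K)$. Such a matrix annihilates an observation exactly when $K$ annihilates its $r$ blocks. □

**Remark 2.4.** The density of a model with a rational basis can be computed in deterministic polynomial time. For positive integers $a,b$, consider the space $\mathcal B$ of maps
$$L^b\to(\mathbb R^p)^a,\qquad (K_j)_j\mapsto\Big(\sum_jK_jx_{ij}\Big)_i,\qquad x_{ij}\in\mathbb R^p.$$
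If the components of a subspace $Z\subseteq L^b$ have ranges spanning $U$, then $Z\subseteq L_U^b$ and $\mathcal B(Z)=U^a$. So $\rho(L)\le a/b$ exactly when $\dim\mathcal B(Z)\ge\dim Z$ for all $Z$. The noncommutative rank algorithm of [15] decides this, and only $a\le\dim L$ and $b\le p$ need be tried.

## 3. Twice the density suffices for maximum likelihood

**Theorem 3.1.** *If $L\subseteq\mathrm{Sym}_p(\mathbb R)$ contains a positive definite matrix, then $\operatorname{mlt}(L)\le\lceil2\rho(L)\rceil$.*

If the MLE fails with positive probability, there is a smooth family of semidefinite matrices $K(X)$ with $K(X)X=0$. Differentiating such an identity at one point bounds the dimension of the span of the family in terms of the rank of one member. Bounds of that type are known for locally linearly dependent operators [6], and Sahmoud [20] proves one by differentiation for Hermitian matrices and several vectors. We need to replace the rank of one member by the dimension of the sum of all the ranges, which can be far larger.

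**Proposition 3.2.** *Let $n\ge1$, and let $\Omega\subseteq\mathbb R^{p\times n}$ be nonempty and open. Let $X\mapsto K(X)$ be a $C^1$ map on $\Omega$ whose values are nonzero positive semidefinite matrices with $K(X)X=0$. Put*
$$E=\operatorname{span}\{K(X):X\in\Omega\},\qquad U=\sum_{X\in\Omega}\operatorname{im}K(X).$$
*Then $2\dim E>n\dim U$.*

*Proof.* **A flag and two chains.** Start from $V_0=\mathbb R^p$. Given $V_{l-1}$, stop if every $K(X)$ annihilates it. Otherwise choose $X_l\in\Omega$ maximising $\dim K(X)V_{l-1}$, call the maximum $r_l$, and put
$$V_l=V_{l-1}\cap\ker K(X_l).$$
The dimension drops by $r_l\ge1$, so the process stops at some $V_s$ with $s\ge1$. By the construction and the stopping rule, $V_s=\bigcap_X\ker K(X)=U^\perp$. Hence $r_1+\dots+r_s=\dim U$.

Define
$$P_l=\{H\in E: v^{\mathsf T}Hw=0\text{ for all }v,w\in V_l\},\qquad Q_l=\{H\in E:HV_l=0\}.$$
Both chains increase from $0$ to $E$, and $Q_l\subseteq P_l$. It is enough to prove
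$$\dim(P_l/P_{l-1})+\dim(Q_l/Q_{l-1})\ge nr_l+1\qquad(1\le l\le s), \tag{2}$$
since summing gives $2\dim E\ge n\dim U+s$.

**The tangent space.** Fix $l$, and write $K=K(X_l)$ and $r=r_l$. For $Y\in\mathbb R^{p\times n}$ let $\dot K_Y\in E$ be the derivative of $K_t=K(X_l+tY)$ at $t=0$. It is linear in $Y$, so
$$T=\mathbb RK+\{\dot K_Y:Y\in\mathbb R^{p\times n}\}$$
is a subspace of $E$. We claim that
$$HV_l\subseteq KV_{l-1}\qquad\text{for all }H\in T. \tag{3}$$
This is clear for $H=K$. Choose $a_1,\dots,a_r\in V_{l-1}$ so that $Ka_1,\dots,Ka_r$ is a basis of $KV_{l-1}$, and let $b\in V_l$. By the maximality of $r$, for all small $t$,
$$K_ta_1\wedge\dots\wedge K_ta_r\wedge K_tb=0.$$
Since $Kb=0$, dividing by $t$ and letting $t\to0$ gives $Ka_1\wedge\dots\wedge Ka_r\wedge\dot K_Yb=0$. This proves (3).

The range of $K$ is orthogonal to $V_l$, so (3) gives $T\subseteq P_l$.

Next let $H\in T\cap P_{l-1}$ and $b\in V_l$. By (3), $Hb=Ka$ for some $a\in V_{l-1}$. Then
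$$a^{\mathsf T}Ka=a^{\mathsf T}Hb=0.$$
Because $K$ is positive semidefinite, $Ka=0$, and so $Hb=0$. Therefore $T\cap P_{l-1}\subseteq Q_l$.

These two inclusions give injections
$$\frac{T}{T\cap P_{l-1}}\hookrightarrow\frac{P_l}{P_{l-1}},\qquad \frac{T\cap P_{l-1}}{T\cap Q_{l-1}}\hookrightarrow\frac{Q_l}{Q_{l-1}}.$$
The left side of (2) is thus at least $\dim T-\dim(T\cap Q_{l-1})$.

**The count.** Consider the linear map
$$\Phi:T\to\operatorname{Hom}(V_{l-1},\mathbb R^n),\qquad\Phi(H)v=X_l^{\mathsf T}Hv.$$
Differentiating $X^{\mathsf T}K(X)=0$ gives $\Phi(\dot K_Y)v=-Y^{\mathsf T}Kv$. Since $Y$ is arbitrary and $K$ has rank $r$ on $V_{l-1}$, the rank of $\Phi$ is at least $nr$.

The kernel of $\Phi$ contains $T\cap Q_{l-1}$. It also contains $K$, which is not in $Q_{l-1}$. Hence $\dim T-\dim(T\cap Q_{l-1})\ge nr+1$, which proves (2). □

*Proof of Theorem 3.1.* Suppose that the MLE fails on a set of positive measure in $\mathbb R^{p\times n}$, where $n\ge1$. By Lemma 2.1 this set is the projection of the semialgebraic set
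$$\{(X,K):K\in L,\ K\succeq0,\ \operatorname{tr}K=1,\ KX=0\}.$$
It is therefore semialgebraic and has nonempty interior.

The projection of a semialgebraic set has a semialgebraic section, and a semialgebraic map on an open set is $C^1$ on a dense open subset [22, Chapters 6 and 7]. We obtain a map as in Proposition 3.2, with $E\subseteq L_U$ and $U\ne0$. Hence
$$n<\frac{2\dim L_U}{\dim U}\le2\rho(L).$$
So the MLE exists almost surely whenever $n\ge2\rho(L)$. □

**Remark 3.3.** When all $K(X)$ have rank one, the step from $V_{l-1}$ to $V_l$ is projection from a point of a variety. This is the classical device behind Castelnuovo's count of quadrics, and it parallels Freiman's lemma on sumsets. In higher rank the first chain need not see enough tangent directions. The second chain recovers the missing ones, and this is the only place where semidefiniteness is used.

Theorem 3.1 is one-sided. The uncoloured graph $K_{N,N}$ has density of order $N$ and maximum likelihood threshold of order $\sqrt N$ [5].

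## 4. A Kruskal–Katona inequality for score matching

Without semidefiniteness Proposition 3.2 is false, as Section 6 will show. Its replacement involves shadows of set systems.

**Shadows.** The shadow $\partial\mathcal F$ of a family $\mathcal F$ of $s$-element sets consists of the $(s-1)$-element sets contained in a member of $\mathcal F$. Let $\partial_s(b)$ be the least size of the shadow of $b$ distinct $s$-sets. Thus $\partial_s(0)=0$, and $\partial_1(b)=1$ for $b\ge1$.

The Kruskal–Katona theorem [16, 18] says that the minimum is attained by the first $b$ of the $s$-sets of positive integers in colexicographic order. The shadow of such an initial segment is again an initial segment.

**Lemma 4.1.**

1. *For $s\ge2$ and $0\le b'\le b$,*
$$\partial_s(b)\le\partial_{s-1}(b')+\max\{b',\ \partial_s(b-b')\}.$$
2. *For integers $h,k\ge1$, $t\ge0$ and $0\le b\le(t+1)\binom{h+k-1}{k-1}$, we have $\partial_{h+t}(b)\ge hb/k$.*

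*Proof.* (1) Let $\mathcal F_0$ be the first $b-b'$ sets of size $s$, and $\mathcal F_1$ the first $b'$ sets of size $s-1$. The family $\mathcal F_0\cup\{A\cup\{0\}:A\in\mathcal F_1\}$ has $b$ members. Its shadow has size $|\partial\mathcal F_1|+|\mathcal F_1\cup\partial\mathcal F_0|$. Both $\mathcal F_1$ and $\partial\mathcal F_0$ are initial segments, so one contains the other.

(2) Put $s=h+t$ and $c=\binom{s+k-1}{s}$, and use induction on $t$.

If $b\le c$, the first $b$ sets lie in $[s+k-1]$. Each has $s$ subsets in the shadow, and each set in the shadow lies in at most $k$ of them. So $\partial_s(b)\ge sb/k\ge hb/k$. This case includes $t=0$.

Suppose $b>c$. We have
$$b\le\sum_{i=h}^{s}\binom{i+k-1}{k-1}\le\binom{s+k}{s}.$$
The initial segment therefore consists of all $s$-subsets of $[s+k-1]$, followed by the first $b-c$ sets of size $s-1$ with $s+k$ adjoined. Thus
$$\partial_s(b)=\binom{s+k-1}{s-1}+\partial_{s-1}(b-c)=\frac{sc}{k}+\partial_{s-1}(b-c).$$
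As $c\ge\binom{h+k-1}{k-1}$, we have $b-c\le t\binom{h+k-1}{k-1}$. By induction the last term is at least $h(b-c)/k$. □

**The inequality.** The induction passes to quotients, so we leave symmetric matrices for a moment. Let $E,V,W$ be finite-dimensional real vector spaces with a bilinear map $E\times V\to W$, written $(K,x)\mapsto Kx$. Write $EV$ for the span of its values.

An *$n$-certificate* is a polynomial map $K:V^n\to E$ satisfying the identities
$$K(x_1,\dots,x_n)\,x_i=0\qquad(1\le i\le n).$$
Call $E$ *$n$-generated* if the values of its $n$-certificates span it. Every $E$ is 0-generated.

**Theorem 4.2.** *If $E$ is $n$-generated, then $\dim E\ge\partial_{n+1}(\dim EV)$.*

*Proof.* We use induction on $n$ and, for fixed $n$, on $\dim E$. Put $b=\dim EV$. The cases $b=0$ and $n=0$ are immediate, so assume $b,n\ge1$.

Some certificate has a nonzero value. Let $v$ be the last argument at which this happens, and put
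$$E'=\operatorname{span}\{K(x_1,\dots,x_{n-1},v):K\text{ an }n\text{-certificate},\ x_1,\dots,x_{n-1}\in V\}.$$
Then $E'\ne0$ and $E'v=0$. Put $b'=\dim E'V$. We derive three inequalities.

First, fixing the last argument turns an $n$-certificate into an $(n-1)$-certificate with values in $E'$. So $E'$ is $(n-1)$-generated, and
$$\dim E'\ge\partial_n(b').$$

Second, certificates descend to the induced bilinear map $(E/E')\times V\to W/E'V$. Hence $E/E'$ is $n$-generated, and the values of the induced map span a space of dimension $b-b'$. Since $\dim(E/E')<\dim E$,
$$\dim(E/E')\ge\partial_{n+1}(b-b').$$

Third, fix a certificate $K$, vectors $x_1,\dots,x_{n-1}$ and $w\in V$, and put $K_t=K(x_1,\dots,x_{n-1},v+tw)$. Differentiating $K_t(v+tw)=0$ at $t=0$ gives $K_0w=-\dot K_0v$, with $\dot K_0\in E$. Therefore $E'V\subseteq Ev$. The map $H\mapsto Hv$ vanishes on $E'$, so
$$\dim(E/E')\ge\dim Ev\ge b'.$$

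Together these give
$$\dim E\ge\partial_n(b')+\max\{b',\ \partial_{n+1}(b-b')\},$$
and Lemma 4.1(1) completes the proof. □

**Remark 4.3.** Equality is possible for every $n$ and every value of $\dim EV$. Take a family $\mathcal F$ of $(n+1)$-subsets of $[N]$ with minimum shadow, and let $V=\mathbb R^N$. Let $E\subseteq\bigwedge^nV$ and $W\subseteq\bigwedge^{n+1}V$ be the coordinate subspaces indexed by $\partial\mathcal F$ and $\mathcal F$, with coordinate projections $\pi_E$ and $\pi_W$. Define $Kx=\pi_W(x\wedge K)$, so that $EV=W$. Since $\pi_W(x\wedge\omega)$ depends only on $\pi_E\omega$, the map $\pi_E(x_1\wedge\dots\wedge x_n)$ is a certificate. Its values span $E$.

At $n=1$ the theorem reads $\dim EV\le\binom{\dim E}{2}$. For minimal locally linearly dependent spaces this goes back to Atkinson and Lloyd [1] and to Chebotar and Šemrl [7]; see [8, §3.6]. Our division into $E'$ and $E/E'$ imitates the division into link and deletion in Frankl's proof [10] of the Kruskal–Katona theorem. Differentiation takes the place of shifting.

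**Corollary 4.4.** *Let $n\ge0$. If $L$ is not $n$-estimable, then $\dim L_U\ge\partial_{n+1}(\dim U)$ for some nonzero subspace $U\subseteq\mathbb R^p$.*

*Proof.* By Lemma 2.1, the map $K\mapsto KX$ is non-injective on $L$ for every $X$. Its matrix therefore has a nonzero kernel vector over the field of rational functions in the entries of $X$. Clearing denominators gives a nonzero $n$-certificate with values in $L$.

Let $E$ be the span of those values, and let $U=E\,\mathbb R^p$. Then $U\neq0$ and $E\subseteq L_U$, and Theorem 4.2 applies. □

**Theorem 4.5.** *Let $0\neq L\subseteq\mathrm{Sym}_p(\mathbb R)$, and let $m\ge\rho(L)$ be real. For every integer $k\ge1$,*
$$\rho(L)\le\operatorname{smt}(L)\le\lfloor km\rfloor+\left\lceil\frac{p}{(1+m)^{k-1}}\right\rceil-1. \tag{4}$$
*In particular,*
$$\operatorname{smt}(L)\le m\left(1+\left\lceil\frac{\log p}{\log(1+m)}\right\rceil\right). \tag{5}$$

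*Proof.* The lower bound is Lemma 2.2. Put
$$h=\lfloor km\rfloor+1,\qquad t=\left\lceil\frac{p}{(1+m)^{k-1}}\right\rceil-1,\qquad n=h+t-1.$$
Since $h>km$,
$$\binom{h+k-1}{k-1}=\prod_{i=1}^{k-1}\Big(1+\frac hi\Big)\ge(1+m)^{k-1}.$$
Lemma 4.1(2) therefore applies to every $b\le p$. For each nonzero $U$ it gives
$$\partial_{n+1}(\dim U)\ge\frac hk\dim U>m\dim U\ge\dim L_U.$$
By Corollary 4.4, $L$ is $n$-estimable, which is (4). Taking $k=1+\lceil\log p/\log(1+m)\rceil$ makes $t=0$ and gives (5). □

## 5. From subspaces to induced subgraphs

**Theorem 5.1.** *If $L$ is the model of a coloured graph $\mathcal G$ of monochromatic degree at most $\Delta$, then*
$$\rho_0(\mathcal G)\le\rho(L)\le\Delta\,\rho_0(\mathcal G).$$
*In particular $\rho(L)=\rho_0(\mathcal G)$ when $\mathcal G$ is properly edge-coloured.*

The proof balances vertex weights and then compares a trace with a rank, a method familiar from matrix and operator scaling [12].

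*Proof.* For the coordinate subspace $U=\mathbb R^S$ we have $\dim L_U=d(S)$. This gives the first inequality.

**Balancing the vertices.** Fix $\theta>\rho_0$, and let $\delta_u(a)$ be the sum of row $a$ of $e^u$. On $[0,\infty)^p$ define
$$f(t)=\theta\sum_at_a+\sum_u\log\sum_a\delta_u(a)\exp(-t_a).$$
Since $\delta_u(a)\ge1$ for $a\in V(u)$, the term belonging to $u$ is at least $-\min_{a\in V(u)}t_a$. With $S_y=\{a:t_a>y\}$ we get
$$f(t)\ge\int_0^\infty\big(\theta|S_y|-d(S_y)\big)\,dy\ge(\theta-\rho_0)\sum_at_a.$$
So $f$ attains its minimum, and all its partial derivatives are nonnegative there. At a minimiser put $w_a=\exp(-t_a)$ and $z_u=\sum_aw_a\delta_u(a)$. The derivative inequalities say that
$$\sum_u\frac{w_a\delta_u(a)}{z_u}\le\theta\qquad\text{for every vertex }a. \tag{6}$$

**Trace and rank.** Let $D=\operatorname{diag}(\sqrt{w_a})$, and give $L$ the inner product
$$\langle A,B\rangle=\sum_{a,b}w_aA_{ab}B_{ab}=\operatorname{tr}(DABD).$$
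For an orthonormal basis $(F_i)$ of $L$, the matrix $H=\sum_iDF_i^2D$ does not depend on the choice of basis. The indicator matrices have disjoint supports, so one such basis is $(e^u/\sqrt{z_u})$.

By the Cauchy–Schwarz inequality,
$$\|e^ux\|^2\le\sum_b\delta_u(b)\sum_ae^u_{ba}x_a^2\le\Delta\sum_a\delta_u(a)x_a^2.$$
That is, $(e^u)^2\preceq\Delta\operatorname{diag}(\delta_u)$. With (6) this gives $H\preceq\Delta\theta I$.

Now choose an orthonormal basis of $L$ that extends one of $L_U$. Let $H_U$ be the part of the sum defining $H$ that comes from $L_U$. Then $0\preceq H_U\preceq\Delta\theta I$. The trace of $H_U$ is $\dim L_U$, and its range lies in $DU$. Hence $\dim L_U\le\Delta\theta\dim U$. Let $\theta$ decrease to $\rho_0$. □

**Corollary 5.2.** *The model of a coloured graph on $p$ vertices with monochromatic degree at most $\Delta$ satisfies*
$$\operatorname{mlt}\le\lceil2\Delta\rho_0\rceil,\qquad \rho_0\le\operatorname{smt}\le\Delta\rho_0\left(1+\left\lceil\frac{\log p}{\log(1+\Delta\rho_0)}\right\rceil\right).$$
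*If the graph is hereditarily admissible at $n\ge1$, both upper bounds hold with $n$ in place of $\rho_0$.*

*Proof.* Combine Theorem 5.1 with Theorems 3.1 and 4.5. For the last statement it is enough to show $\rho_0\le n$. If $|S|>n$, then $d(S)\le\beta(|S|,n)\le n|S|$. If $|S|\le n$, then $d(S)\le|S|(|S|+1)/2\le n|S|$. □

For example, suppose that the underlying graph has maximum degree $g$ and that every edge class is a matching with at least $c$ edges. Then $\rho_0\le1+g/(2c)$, so $2+\lceil g/c\rceil$ observations suffice for the MLE, whatever the vertex colouring.

## 6. Coloured graphs at the bounds

**Maximum likelihood.** The bounds of Theorem 3.1 and Corollary 5.2 cannot be lowered, even by one observation.

**Theorem 6.1.**

1. *For every positive rational $\rho$, some properly edge-coloured graph has density $\rho$ and maximum likelihood threshold $\lceil2\rho\rceil$.*
2. *For all integers $n,\Delta\ge1$, the largest maximum likelihood threshold of a coloured graph that is hereditarily admissible at $n$ and has monochromatic degree at most $\Delta$ is $2\Delta n$.*

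*Proof.* Take the vertex set $[N]\times[\Delta]\times[r]$, and join two distinct vertices when their third coordinates agree. Colour a vertex by its first coordinate. Colour an edge by the unordered pair of first coordinates of its ends. The monochromatic degree is at most $\Delta$.

For every $v\in\mathbb R^N$ the model contains the positive semidefinite matrix $vv^{\mathsf T}\otimes J_\Delta\otimes I_r$, where $J_\Delta$ is the all-ones matrix. It annihilates an observation $x$ provided that
$$\sum_{i,j}v_ix_{ijl}=0\qquad(1\le l\le r).$$
A sample of size $n'$ thus imposes $n'r$ linear conditions on $v$. If $n'r<N$ there is a nonzero solution, and the MLE exists at no sample. Hence $\operatorname{mlt}\ge\lceil N/r\rceil$.

Suppose that $S$ contains exactly $q$ whole vertex classes. Then $|S|\ge q\Delta r$. Also $d(S)=q(q+1)/2$ if $\Delta=1$, and $d(S)=q(q+3)/2$ otherwise.

(1) Write $2\rho=a/b$ with positive integers $a,b$. Take $\Delta=1$, $N=2a-1$ and $r=2b$. By Theorem 5.1 the density is $(N+1)/(2r)=\rho$. Moreover $\lceil N/r\rceil=\lceil a/b\rceil$, and Theorem 3.1 gives equality.

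(2) Take $r=n^2+4$ and $N=(2\Delta n-1)r+1$, so that $\lceil N/r\rceil=2\Delta n$. If $q\ge1$, then
$$n|S|-d(S)\ge q\Big(n\Delta r-\frac{N+3}2\Big)=\frac{qn^2}{2}\ge\binom n2.$$
If $q=0$, then $d(S)=0$. So the graph is hereditarily admissible at $n$. Corollary 5.2 supplies the upper bound. □

**Score matching.** Let $N,k\ge2$. Let $M_j$ be the set of monomials of degree $j$ in $z_1,\dots,z_N$. Define $\mathcal M(N,k)$ to be the complete bipartite graph with parts $[N]$ and $M_{k-1}$, with a single vertex class, in which the edge $\{a,\gamma\}$ has colour $z_a\gamma\in M_k$. It has $N+\binom{N+k-2}{k-1}$ vertices.

**Proposition 6.2.** *The graph $\mathcal M(N,k)$ is properly edge-coloured and has density at most $(N+k-1)/k$. If $1\le n<N$ and*
$$\binom{N-n+k-1}{k}>nN, \tag{7}$$
*then it is not $n$-estimable.*

*Proof.* The colour of an edge and either one of its ends determine the other end. So every edge class is a matching.

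Give each class one unit of weight, to be distributed among the vertices that it touches. The vertex class gives its unit to $1\in[N]$. The class $\mu=\prod_az_a^{\mu_a}$ gives $\mu_a/k$ to the vertex $\mu/z_a$ whenever $\mu_a>0$. A vertex $\gamma=\prod_az_a^{\gamma_a}$ of $M_{k-1}$ receives
$$\sum_a\frac{\gamma_a+1}{k}=\frac{N+k-1}{k},$$
and no vertex receives more. The classes inside $S$ place all their weight in $S$, so $\rho_0\le(N+k-1)/k$. Theorem 5.1 gives the bound on the density.

Now set the diagonal parameter to zero. Regard the edge parameters as a linear functional $\kappa$ on forms of degree $k$. Write an observation as $(x,y)\in\mathbb R^N\times\mathbb R^{M_{k-1}}$, and put $\ell_x=\sum_ax_az_a$.

The rows of $K(x,y)=0$ indexed by $M_{k-1}$ say that $\kappa$ vanishes on all multiples of $\ell_x$. Given $n$ observations, the quotient of $\mathbb R[z_1,\dots,z_N]$ by the $n$ forms $\ell_x$ is a polynomial ring in at least $N-n$ variables. These rows therefore have a solution space of dimension at least $\binom{N-n+k-1}{k}$.

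The rows indexed by $[N]$ add only $nN$ linear equations. Under (7), a nonzero solution remains at every sample. □

Let $\sigma(m,p)$ be the largest score matching threshold of a linear concentration model of density at most $m$ on at most $p$ variables. Let $\sigma_1(m,p)$ be the same maximum over models of properly edge-coloured graphs.

**Theorem 6.3.**

1. *For all integers $m\ge1$ and $p\ge2m$,*
$$\frac{1}{24}\,\frac{m\log p}{\log(m+1)}\le\sigma_1(m,p)\le\sigma(m,p)\le3\,\frac{m\log p}{\log(m+1)}.$$
2. *For every fixed non-integer $\alpha>1$, as $m\to\infty$ through the integers,*
$$\sigma_1(m,\lfloor m^\alpha\rfloor)\sim\sigma(m,\lfloor m^\alpha\rfloor)\sim\lceil\alpha\rceil\,m.$$

*Proof.* The uncoloured complete graph $K_N$ is properly edge-coloured, its classes being singletons. It has density $(N+1)/2$ and score matching threshold $N$.

(1) Put $\lambda=\log p/\log(m+1)\ge1$. By (5), $\sigma(m,p)\le m(\lambda+2)\le3m\lambda$.

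If $\lambda<24$, the graph $K_m$ gives the lower bound. Otherwise put $k=\lfloor\lambda/3\rfloor\ge8$ and $N=km$, and consider $\mathcal M(N,k)^{(2)}$. By Lemma 2.3, Theorem 5.1 and Proposition 6.2, its density is at most $(m+1)/2\le m$. Its number of vertices is at most
$$4\binom{N+k}{k}\le4\big(\mathrm e(m+1)\big)^k\le(m+1)^{3k}\le p,$$
where we used $4\mathrm e^k\le4^k$ for $k\ge8$.

Take $n=\lfloor N/2\rfloor$ and $q=N-n\ge4$. Then
$$\binom{q+k-1}{k}\ge\binom{q+3}{4}>2q^2\ge nN.$$
By Proposition 6.2, the threshold of $\mathcal M(N,k)$ exceeds $N/2$. By Lemma 2.3, the threshold of $\mathcal M(N,k)^{(2)}$ exceeds $N/4\ge m\lambda/24$.

(2) Put $k=\lceil\alpha\rceil$, so that $k-1<\alpha<k$. By (4),
$$\sigma(m,\lfloor m^\alpha\rfloor)\le km+m^{\alpha-k+1}=km+o(m).$$

If $k=2$, the graph $K_{2m-1}$ gives the matching lower bound for large $m$.

If $k\ge3$, take $\mathcal M(N,k)$ with $N=k(m-1)+1$. Its density is at most $m$. It has $O(m^{k-1})$ vertices, which is at most $\lfloor m^\alpha\rfloor$ for large $m$. Put $q=\lceil kN^{2/k}\rceil=o(N)$ and $n=N-q$. For large $m$ we have $1\le n<N$ and
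$$\binom{q+k-1}{k}\ge\frac{q^k}{k!}\ge N^2>nN.$$
By Proposition 6.2 the threshold exceeds $N-q=km-o(m)$. □

**Remark 6.4.** Density at most one means that $\dim L_U\le\beta(\dim U,1)$ for every subspace $U$. The case $m=1$ of Theorem 6.3 therefore gives coloured graphs on at most $p$ vertices that pass the count at $n=1$ on all subspaces, yet have $\operatorname{smt}\ge(\log_2p)/24$. By Theorem 3.1 the same graphs have $\operatorname{mlt}\le2$.

## 7. Verification

The proofs use no machine computation and have not been formalised. Apart from linear algebra and calculus, they rest on three quoted inputs:

- the existence criteria of Lemma 2.1;
- the facts about semialgebraic sets stated in the proof of Theorem 3.1;
- the Kruskal–Katona theorem, as stated in Section 4.

The algorithm of [15] is used only in Remark 2.4.

## 8. Open questions

(1) *An exact criterion.* Our bounds are sharp over classes of models, but they do not decide the threshold of each individual model. The exact criterion requested in [17] is not obtained here. Lemma 2.3 shows that its case $n=1$ already contains every other sample size. By [11], it therefore contains generic rigidity in every dimension.

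(2) *Permutation symmetry.* Suppose that the colour classes are the orbits of a group of graph automorphisms. Is $\operatorname{smt}(L)$ then bounded by an absolute constant times $\lceil\rho(L)\rceil$? The graphs $\mathcal M(N,k)$ are not of this kind.

(3) *The constant at density one.* Does $\sigma(1,p)/\log_2p$ converge, and do coloured graphs attain the same limit as general models?
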